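# A SHORT PROOF OF QUANTITATIVE STABILITY FOR STOCHASTIC PROGRAMS WITH VERTICAL COMPLEMENTARITY CONSTRAINTS UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of Y. Liu's stability theorem for stochastic mathematical programs with vertical complementarity constraints (SMPVCC). As in the original, the decision and sample sets are compact, and nearby problems are feasible and satisfy a uniform error bound. Once the feasible sets are compared, one two-sided inequality gives the remaining conclusions: outer semicontinuity of the optimal solutions, a Lipschitz estimate for the optimal value when the objective is Lipschitz, and a Lipschitz estimate for the solutions when the objective also grows linearly. A single example attains all our constants. It shows that the published constant for the solutions can be too small, so that estimate is proved in corrected form.

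*Mathematics Subject Classification.* Primary: 90C15, 90C31; Secondary: 90C33.

*Key words and phrases.* SMPVCC, quantitative stability, error bound, sharp constants.

## 1. Introduction.

A vertical complementarity constraint requires several quantities to be nonnegative and at least one of them to vanish. Programs with such constraints belong to the class of mathematical programs with equilibrium constraints; see [9, 13]. When the data are random, their distribution usually has to be approximated, and one needs to know how this affects the solutions.

The problem considered here is

$$
\begin{aligned}
\min\quad & \mathbb E_P[f(z,\xi)]\\
\text{s.t.}\quad & z\in Z,\\
& \min\{\mathbb E_P[F_1(z,\xi)],\dots,\mathbb E_P[F_l(z,\xi)]\}=0 .
\end{aligned}\tag{1}
$$

The set $Z\subset\mathbb R^n$ is nonempty, closed and convex, and $P$ is a probability distribution on $\Xi\subset\mathbb R^q$. The real function $f$ and the maps $F_i=(F_{i1},\dots,F_{im})$ are continuous. The minimum in the constraint is taken componentwise.

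Birbil, Gürkan and Listes [1] studied simulation methods for (1). Stability with respect to the distribution is surveyed by Römisch [11] for general stochastic programs, and was established by Liu, Xu and Lin [8] for ordinary complementarity constraints. The closest earlier work is Liu [6, Theorem 3.3], which treats (1) with explicit constants. Its proof bounds the constraint residual by a sum over all constraint functions. It then splits into two cases according to which optimal value is larger, with a chain of triangle inequalities for each. Outer semicontinuity is asserted without details.

The contributions of this note are the following.

- We derive all three conclusions about optimal values and solutions from the single inequality (7). The proof has no case distinction and invokes no stability theorem. Lipschitz continuity, where needed, is required only of the expected objective under $P$.

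- We obtain the best possible constants. **Part (iv) of [6, Theorem 3.3] is false with its stated constant**, and the constant in part (iii) must involve the Lipschitz modulus of the objective. Wherever the stated constants are valid, they follow from the estimates proved here.

- We prove the companion result [6, Theorem 3.4], on stationary pairs that stay in a compact set, without the theorem on stochastic generalized equations from [7].

The ingredients are classical. Comparing feasible sets through an error bound is the method of [6, 8]. Testing one problem at a feasible point close to a solution of the other is standard in parametric optimization; see Klatte [3], Klatte and Kummer [4], and Bonnans and Shapiro [2, Chapter 4]. Reem, Reich and De Pierro [10, Theorem 3.1] use it for a fixed objective. The doubling of the error in passing from values to minimizers is also known; see Royset [12, Proposition 2.2]. What this note adds is the shorter arrangement, the exact constants for (1), and the example that attains them.

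Section 2 fixes notation. Section 3 contains the stability theorems and their proofs. Section 4, which is not needed for those proofs, shows that the constants cannot be lowered.

## 2. Preliminaries.

The norm $\|\cdot\|$ is Euclidean. For nonempty sets $C$ and $D$, put

$$
d(z,D):=\inf_{z'\in D}\|z-z'\|,\qquad \operatorname{dist}_D(C,D):=\sup_{z\in C}d(z,D).
$$

The Hausdorff distance $\operatorname{dist}_H(C,D)$ is the larger of $\operatorname{dist}_D(C,D)$ and $\operatorname{dist}_D(D,C)$. The normal cone to $Z$ at $z\in Z$ is

$$
\mathcal N_Z(z):=\{v:\ v^T(z'-z)\le 0\ \text{ for all } z'\in Z\}.\tag{2}
$$

We write $\mathcal P(\Xi)$ for the Borel probability measures on $\Xi$. We do not require the support of $P$ to be all of $\Xi$. Remarks 2 and 3 discuss that additional requirement.

## 3. Stability analysis.

For $Q\in\mathcal P(\Xi)$, let

$$
f_Q(z):=\mathbb E_Q[f(z,\xi)],\qquad r_Q(z):=\min_{1\le i\le l}\mathbb E_Q[F_i(z,\xi)]\in\mathbb R^m .
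$$

Replacing $P$ by $Q$ in (1) gives the problem

$$
\min\{f_Q(z):\ z\in Z,\ r_Q(z)=0\}.\tag{3}
$$

Its feasible set, solution set and optimal value are denoted by $\mathcal F_Q$, $S_Q$ and $V_Q$. As in [6], perturbations are measured by the pseudometric

$$
d_{\mathcal G}(P,Q):=\sup_{g\in\mathcal G}\big|\mathbb E_P[g(\xi)]-\mathbb E_Q[g(\xi)]\big|,\tag{4}
$$

where $\mathcal G$ consists of all the functions $f(z,\cdot)$ and $F_{ij}(z,\cdot)$ with $z\in Z$. The set $\limsup_{Q\to P}S_Q$ consists of the limits of convergent sequences $y_k\in S_{Q_k}$ with $d_{\mathcal G}(P,Q_k)\to0$.

We use the two assumptions of [6], on a common neighborhood $U_P$ of $P$.

**Assumption 3.1.** $\mathcal F_Q\neq\emptyset$ for every $Q\in U_P$.

**Assumption 3.2.** For some $\beta>0$,

$$
d(z,\mathcal F_Q)\le\beta\|r_Q(z)\|\qquad\text{for all } z\in Z,\ Q\in U_P.\tag{5}
$$

### 3.1. Optimal solutions.

When $Z$ and $\Xi$ are compact, $f_Q$ and $r_Q$ are continuous on $Z$ by dominated convergence. Under Assumption 3.1, the sets $\mathcal F_Q$ and $S_Q$ are therefore nonempty and compact for $Q\in U_P$.

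**Theorem 3.3.** *Let $Z$ and $\Xi$ be compact, let Assumptions 3.1 and 3.2 hold, and put $\kappa:=\sqrt m\,\beta$. Then, with $Q$ ranging over $U_P$:*

*(i)* $\operatorname{dist}_H(\mathcal F_Q,\mathcal F_P)\le\kappa\, d_{\mathcal G}(P,Q)$;

*(ii)* $\limsup_{Q\to P}S_Q\subseteq S_P$;

*(iii) if $f_P$ is $L$-Lipschitz on $Z$, in particular if every $f(\cdot,\xi)$ is, then*

$$
|V_Q-V_P|\le(1+L\kappa)\,d_{\mathcal G}(P,Q);
$$

*(iv) if, in addition, there is $\gamma>0$ with $f_P(z)-V_P\ge\gamma\,d(z,S_P)$ for all $z\in Z$, then*

$$
\operatorname{dist}_D(S_Q,S_P)\le\frac{2+L\kappa}{\gamma}\,d_{\mathcal G}(P,Q).
$$

**Proof.** Put $\delta:=d_{\mathcal G}(P,Q)$. If each of $l$ numbers moves by at most $\delta$, so does their minimum. Hence, on $Z$,

$$
|f_Q-f_P|\le\delta,\qquad \|r_Q-r_P\|\le\sqrt m\,\delta.\tag{6}
$$

Part (i). If $z\in\mathcal F_P$, then $r_P(z)=0$, so (5) and (6) give $d(z,\mathcal F_Q)\le\kappa\delta$. The same holds with $P$ and $Q$ exchanged.

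Now fix $x^*\in S_P$, and use (i) to choose $x_Q\in\mathcal F_Q$ with $\|x_Q-x^*\|\le\kappa\delta$. Every $y\in S_Q$ satisfies $f_Q(y)=V_Q\le f_Q(x_Q)$. By (6),

$$
f_P(y)-\delta\ \le\ V_Q\ \le\ f_P(x_Q)+\delta.\tag{7}
$$

Part (ii). Let $Q_k\to P$, and let $y_k\in S_{Q_k}$ converge to $\bar y$. Then $\bar y\in\mathcal F_P$ by (i). Since $x_{Q_k}\to x^*$, the outer terms of (7) give $f_P(\bar y)\le f_P(x^*)=V_P$. Thus $\bar y\in S_P$.

Parts (iii) and (iv). By (i), $y$ lies within $\kappa\delta$ of $\mathcal F_P$, on which $f_P\ge V_P$. Also, $x_Q$ lies within $\kappa\delta$ of $x^*$. Lipschitz continuity therefore extends (7) at both ends:

$$
V_P-(1+L\kappa)\delta\ \le\ f_P(y)-\delta\ \le\ V_Q\ \le\ f_P(x_Q)+\delta\ \le\ V_P+(1+L\kappa)\delta .
$$

The bounds on the middle term are (iii). The upper bound on the second term gives $\gamma\,d(y,S_P)\le f_P(y)-V_P\le(2+L\kappa)\delta$, which is (iv). ∎

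**Remark 1.** The constants in parts (i), (iii) and (iv) of [6, Theorem 3.3] are $\beta^*$, $L^*$ and $L^*/\gamma$. Here $\beta^*=lm\beta$, where we read the undefined factor $\lambda$ in our copy as $l$, as the accompanying text indicates. Our copy defines $L^*=1+\beta^*$. The argument there uses the modulus $L$, so $L^*=1+L\beta^*$ is presumably intended. We cover both readings.

Since $\kappa\le\beta^*$, Theorem 3.3 contains parts (i) and (ii) of [6], and part (iii) with $L^*=1+L\beta^*$. Under either reading, it contains part (iii) whenever $L^*\ge1+L\kappa$, and part (iv) whenever $L^*\ge2+L\kappa$. When one of these inequalities fails, the corresponding assertion of [6] is false by Section 4, apart from the degenerate cases settled in Remark 3.

The gap in the earlier proof of (iv) is that the bound for $V_Q-V_P$ is applied to $f_P(y)-V_P$. The latter can be larger by $\delta$.

### 3.2. M-stationary points.

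Using a reformulation of Liang and Lin [5], Liu [6, (11)–(12)] describes the M-stationary pairs of (3) as the solutions $w\in W$ of

$$
0\in\Phi_Q(w)+\mathcal N_Z(z)\times\{0\},\qquad \Phi_Q(w):=\mathbb E_Q[\Phi(w,\xi)].\tag{8}
$$

The vector $w$ consists of $z\in Z$ together with multipliers and slack variables, and $W$ is a fixed subset of a Euclidean space. Each component of $\Phi$ is affine in the entries of $\nabla f$, $F_i$ and $\nabla F_i$, with coefficients polynomial in $w$. The expectations of these entries are understood to be finite.

Let $W_Q$ be the solution set of (8). For a compact set $W^*\subset W$, the pseudometric used in [6] for this problem equals

$$
d_*(P,Q):=\sup_{w\in W^*}\|\Phi_P(w)-\Phi_Q(w)\|.
$$

We need only the continuity of $\Phi_P$. It follows from the hypothesis in [6] that the gradients $\nabla f(\cdot,\xi)$ and $\nabla F_{ij}(\cdot,\xi)$ are $L$-Lipschitz for all $\xi$. Indeed, the expected gradients are then $L$-Lipschitz, and averaging the Taylor remainder bound $\frac L2\|z'-z\|^2$ shows that each $\mathbb E_P[F_{ij}(\cdot,\xi)]$ is continuous. Thus the next result contains [6, Theorem 3.4]. Its proof is the usual closed-graph argument.

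**Theorem 3.4.** *Suppose that $\Phi_P$ is continuous on the compact set $W^*$, and that $\emptyset\ne W_Q\subset W^*$ for all $Q$ in a $d_*$-neighborhood of $P$. Then $\operatorname{dist}_D(W_Q,W_P)\to0$ as $d_*(P,Q)\to0$.*

**Proof.** Otherwise there are $\epsilon>0$ and $w_k\in W_{Q_k}\subset W^*$ with $d_*(P,Q_k)\to0$ and $d(w_k,W_P)\ge\epsilon$. Pass to a subsequence with $w_k\to w\in W^*$. Then

$$
\|\Phi_{Q_k}(w_k)-\Phi_P(w)\|\le d_*(P,Q_k)+\|\Phi_P(w_k)-\Phi_P(w)\|\to0 .
$$

The inequalities in (2) are preserved under limits, so (8) passes to the limit. Hence $w\in W_P$, a contradiction. ∎

## 4. Sharpness of the constants.

One example attains the three bounds of Theorem 3.3 simultaneously. It does so for arbitrarily small perturbations, so shrinking $U_P$ cannot improve the constants.

**Proposition 1.** *Let $l,m\ge1$, $\beta>0$ and $L\ge\gamma>0$ be given. There is an instance of (1) that satisfies all hypotheses of Theorem 3.3 with these parameters, has every $f(\cdot,\xi)$ $L$-Lipschitz, and has the following property. For each $t\in(0,1]$, some $Q_t\in U_P$ with $d_{\mathcal G}(P,Q_t)=t$ gives equality in (i), (iii) and (iv).*

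**Proof.** Put $R:=(2+L\kappa)/\gamma$, so that $R>\kappa$. Take $Z=[-R,R]^2$, $\Xi=[0,1]$ and

$$
f(z,\xi)=\max\{Lz_1+\xi,\ \gamma\|z\|-\xi\},\qquad F_{ij}(z,\xi)=z_1/\kappa-\xi\quad\text{for all } i,j.
$$

Let $Q_t$ be the unit mass at $t$, and let $P=Q_0$.

If $Q$ has mean $\mu$, then $\mathcal F_Q=\{\kappa\mu\}\times[-R,R]$ and

$$
d(z,\mathcal F_Q)=|z_1-\kappa\mu|=\beta\|r_Q(z)\|\qquad(z\in Z).
$$

So both assumptions hold with $U_P=\mathcal P(\Xi)$. Each $f(\cdot,\xi)$ is a maximum of two $L$-Lipschitz functions. Since $f_P(z)\ge\gamma\|z\|$ and $f_P(0)=0$, we have $V_P=0$ and $S_P=\{0\}$, and the growth condition holds.

Moving $\xi$ from $0$ to $t$ changes $f$ by at most $t$ and each $F_{ij}$ by exactly $t$. Hence $d_{\mathcal G}(P,Q_t)=t$, while $\operatorname{dist}_H(\mathcal F_{Q_t},\mathcal F_P)=\kappa t$. On $\mathcal F_{Q_t}$,

$$
f(z,t)=\max\{(1+L\kappa)t,\ \gamma\|z\|-t\}.
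$$

This is at least $(1+L\kappa)t$, with equality exactly when $\|z\|\le Rt$. The feasible point $t\,(\kappa,\sqrt{R^2-\kappa^2})$ has norm $Rt$. Therefore $V_{Q_t}=(1+L\kappa)t$ and $\operatorname{dist}_D(S_{Q_t},S_P)=Rt$. ∎

For example, take $l=2$, $m=1$, $\beta=\frac14$, $L=1$ and $\gamma=\frac12$. Then $\operatorname{dist}_D(S_{Q_t},S_P)=\frac92t$, whereas [6, Theorem 3.3(iv)] asserts the bound $3t$ under both readings of $L^*$. With $l=2$, $m=1$, $\beta=\gamma=1$ and $L=3$, the optimal value moves by $4t$, whereas $(1+\beta^*)t=3t$.

**Remark 2.** For $\gamma<L$, Proposition 1 remains true if the support of $P$ must be all of $\Xi$. Put $\epsilon=(L-\gamma)/(L+\gamma)$, and extend each $g\in\{f,F_{ij}\}$ to $\Xi=[-1,1]$ by

$$
g(z,-t):=(1+\epsilon)g(z,0)-\epsilon g(z,t),\qquad 0\le t\le1 .
$$

Give $P$ the density $1/(1+\epsilon)$ on $[-1,0)$ and $\epsilon/(1+\epsilon)$ on $[0,1]$. Then $\mathbb E_P[g(z,\xi)]=g(z,0)$, so the problems for $P$ and $Q_t$ and their distance are unchanged. Both assumptions hold as before, because $F_{ij}=z_1/\kappa-\theta(\xi)$ with $|\theta|\le1$.

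To check the Lipschitz modulus, write $a=Lz_1$ and $b=\gamma\|z\|$. Considering the ranges $b\le a$, $a\le b\le a+2t$ and $b\ge a+2t$ gives

$$
f(z,-t)=\max\big\{a-\epsilon t,\ \min\{(1+\epsilon)b-\epsilon a-\epsilon t,\ b+\epsilon t\}\big\}.
$$

This is $L$-Lipschitz in $z$, since $(1+\epsilon)\gamma+\epsilon L=L$. In particular, both counterexamples above persist.

**Remark 3.** Two degenerate cases of (iv) lie outside these examples. Assume the hypotheses of (iv), with every $f(\cdot,\xi)$ $L$-Lipschitz. Let $y\in S_Q$, and let $p$ be a point of $S_P$ nearest to $y$. The continuous function $f(y,\cdot)-f(p,\cdot)$ is at most $L\|y-p\|$, and its $P$-mean is at least $\gamma\|y-p\|$.

If $\gamma>L$, this forces $y=p$, so $\operatorname{dist}_D(S_Q,S_P)=0$.

If $\gamma=L$ and $P$ has support $\Xi$, the function must equal $L\|y-p\|$ everywhere. Then (i) gives

$$
L\|y-p\|=V_Q-f_Q(p)\le L\kappa\, d_{\mathcal G}(P,Q),
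$$

so (iv) holds with the constant $\kappa$. That constant is attained by taking $Z$, $F_{ij}$ and $Q_t$ as in Proposition 1, with $f=L\|z\|$ and $P$ uniform on $\Xi=[-1,1]$.
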